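# Can inference in a network of biased coins and XOR gates be as difficult as worst-case lattice problems?

Claude

*Autonomous unpublished manuscript*

## 1 Posterior inference and parity

### 1.1 Posterior inference on typical observations

Let $P$ be a Bayesian network with observed variables $Y$ and a binary query variable $X$. Given an observation $y$, we would like to approximate

$$P(X=1\mid Y=y).$$

Dagum and Luby [2] proved that this is NP-hard when an adversary chooses $y$. Matheos [1] considered the *typical case*, in which $y$ is drawn from $P$ itself. He showed that if one-way functions exist, no polynomial-time algorithm achieves additive error $\epsilon<1/2$ outside a set of observations of probability $\rho<1/4$. His hard networks have in-degree two, but they contain a whole circuit for a pseudorandom generator.

This report asks how much simpler the networks can be made, and whether their hardness can then rest on a worst-case assumption.

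### 1.2 Networks that only compute parities

Suppose every root of the network is an independent coin that equals $1$ with probability $p$, and every other node is the XOR of its parents. If $p\in\{0,1/2,1\}$, Gaussian elimination performs exact inference. For other $p$, inference amounts to decoding a binary linear code on the binary symmetric channel. Its hardness is usually assumed outright, as in the learning parity with noise (LPN) conjecture.

I prove that **for every sufficiently small constant $p$, typical-case inference in these networks is at least as hard as approximating the shortest-vector length of an arbitrary $n$-dimensional lattice within a factor $\sqrt n\cdot\mathrm{polylog}$**, where the logarithm is that of the input length. The reduction is classical and takes polynomial time. It applies to all $\epsilon,\rho<1/2$. Each coin influences at most five observations, and each observation depends on a bounded number of coins.

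There are two restrictions. The admissible constant $p$ is very small. Also, the network is built from the lattice, so the result does not establish the hardness of LPN with a uniformly random matrix.

## 2 Background for the main results

Logarithms are in base two, and $[k]=\{1,\dots,k\}$.

### 2.1 Parity schemas and typical-case algorithms

**Definition 1.** A **parity schema with bias $p$** is given by a matrix $H$ and a vector $q$ over $\mathbb F_2$. Its roots are independent Bernoulli($p$) coins $\xi=(\xi_1,\dots,\xi_N)$. Its observed variables are $Y=H\xi$, and its query variable is $X=q\cdot\xi$. A family of such schemas is **low-density** if every column of $H$ has at most five ones, and the number of ones in every row is bounded by a constant depending only on $p$.

Computing each parity by a chain of XOR gates gives a Bayesian network of in-degree at most two.

**Definition 2** (following [1]). A **typical-case inference algorithm with tolerances $(\epsilon,\rho)$** for a class of schemas is a probabilistic algorithm with the following guarantee. For each schema in the class, there is a set $\mathcal Y_{\rm good}$ with $P(\mathcal Y_{\rm good})>1-\rho$. Given the schema and any $y\in\mathcal Y_{\rm good}$, the algorithm approximates $P(X=1\mid Y=y)$ with error less than $\epsilon$, with probability greater than $2/3$.

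**Definition 3.** The **advantage** of a schema is

$$\operatorname{adv}(X\mid Y)=\mathbb E\,\bigl|2P(X=1\mid Y)-1\bigr|=\max_g\ \mathbb E\,(-1)^{X+g(Y)},$$

where $g$ ranges over all Boolean functions. The best predictor of $X$ from $Y$ is correct with probability $(1+\operatorname{adv})/2$.

### 2.2 Lattice problems and earlier reductions

**Definition 4.** An instance of $\mathrm{GapSVP}_\gamma$ is a nonsingular matrix $B\in\mathbb Z^{n\times n}$ and a positive integer $d$. Write $s$ for its bit length, and let $\lambda_1=\min\{\|Bu\|_2:u\in\mathbb Z^n\setminus\{0\}\}$. The task is to distinguish $\lambda_1\le d$ from $\lambda_1>\gamma d$.

This problem is conjectured to have no probabilistic polynomial-time algorithm for any polynomial $\gamma$. For unrestricted networks, typical-case hardness already follows from that conjecture, because a network can simulate the verifier in the protocol of Goldreich and Goldwasser [3]. That verifier does integer arithmetic. Lattice problems also reduce to learning with errors [4, 5], which is a decoding problem over a growing modulus.

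For binary codes, decoding an adversarial word is NP-hard [6]. The reductions to decoding from *random* noise in [7, 8] start from other coding problems. In [7], the starting problem has a quasi-polynomial algorithm and the resulting noise rate is $1/2-1/\mathrm{poly}$. Pathegama and Barg [9] prove limitations of the smoothing method used there. Computational forms of smoothing [10, 11] go further, again starting from problems about codes. These works aim at a uniformly random matrix, which I do not obtain. On the other hand, I know of no earlier polynomial-time reduction from a standard lattice problem to decoding binary linear codes at a constant rate of independent noise.

## 3 Main result

There are absolute constants $p_0>0$ and $C$ for which the next four statements hold. In all of them, $p\in(0,p_0]$ is a fixed rational number and

$$\gamma=\sqrt n\,(\log s)^C .$$

**Theorem 1.** Let $\epsilon,\rho<1/2$ be constants. If low-density parity schemas with bias $p$ admit a polynomial-time typical-case inference algorithm with tolerances $(\epsilon,\rho)$, then $\mathrm{GapSVP}_\gamma$ has a probabilistic polynomial-time algorithm.

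This follows from a stronger statement: it is lattice-hard even to tell whether the observations say almost everything or almost nothing about the query.

**Theorem 2.** A deterministic polynomial-time algorithm maps $(B,d)$ to $n$ low-density parity schemas with bias $p$ such that, for all sufficiently large $s$,

$$\lambda_1\le d\ \Longrightarrow\ \text{some schema has advantage at most }1/\log s, \tag{$*$}$$

$$\lambda_1>\gamma d\ \Longrightarrow\ \text{every schema has advantage at least }1-1/\log s. \tag{$**$}$$

**Corollary 3.** Theorem 1 also holds for two-layer networks of the following form. The roots are fair coins, the query is one root, and each observation is the XOR of at most three roots, flipped independently with probability $p$.

**Corollary 4.** Call a binary matrix $H$, not necessarily low-density, *decodable* if some function recovers the Bernoulli($p$) vector $\xi$ from $H\xi$ with probability at least $0.99$. Suppose a probabilistic polynomial-time algorithm recovers $\xi$ from $(H,H\xi)$ with probability at least $2/3$ for every decodable $H$. Then $\mathrm{GapSVP}_\gamma$ has a probabilistic polynomial-time algorithm.

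The corollaries are proved in Section 5.

*Proof.* (Theorem 1, from Theorem 2.) Put $\kappa=(1/2-\rho)/4$. To predict $X$ from $y$, run the inference algorithm a constant number of times and guess $1$ if the median answer exceeds $1/2$. With enough repetitions, the median has error less than $\epsilon$ with probability at least $1-\kappa$ on $\mathcal Y_{\rm good}$.

Let $\pi$ be the posterior probability of the value that $X$ actually takes. Then

$$\mathbb E[1-\pi]=\mathbb E\bigl[2P(X=0\mid Y)P(X=1\mid Y)\bigr]\le 1-\operatorname{adv}(X\mid Y).$$

In case $(**)$, Markov's inequality gives $\pi>1/2+\epsilon$ with probability $1-o(1)$. On every schema, the predictor is then correct with probability at least $1-\rho-\kappa-o(1)\ge 1/2+2\kappa$ for large $s$. In case $(*)$, there is a schema on which every predictor is correct with probability at most $1/2+\kappa$.

We can sample $(X,Y)$ ourselves, so we can estimate all $n$ success probabilities within $\kappa/3$ and tell the cases apart. The finitely many instances with small $s$ are solved directly. □

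*Proof.* (Theorem 2.)

**Proof outline.** The main step is to make parity observations behave like *integer* linear measurements of a random vector. I use these measurements to reveal a lattice point plus noise, and ask for the parity of one coefficient of the point. As in [3], the point is recoverable when $\lambda_1$ is large and ambiguous when it is small. Trying each coefficient's parity in turn is an idea from [12].

I refer to the columns of an integer matrix as *variables*, and regard its rows as linear forms.

**Definition 5.** A matrix is **sparse** if its entries lie in $\{0,\pm1\}$, each row has between one and three nonzero entries, and each column has at most five. A **relation** of an integer matrix $A$ is a vector $z$ with entries in $\{0,\pm1\}$ and $Az=0$ over the integers.

The next two statements are proved in Section 4.

**Proposition 5.** There are absolute constants $p_0>0$, $C_1$ and $L_0$ such that the following holds for each fixed rational $p\in(0,p_0]$. Let $L\ge L_0$ be an integer. Let $A$ be sparse, with at most $2^L$ rows and at most $2^L$ variables. Choose a variable $v^*$, and an integer $1\le K_v\le 2^L$ for each variable $v$. In time $2^{O(L)}$ one can construct a low-density parity schema with bias $p$ that has both properties below.

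1. **Hiding.** If $A$ has a relation $z$ with $z_{v^*}\neq0$ and $\sum_{v:z_v\ne0}1/K_v\le2$, then $\operatorname{adv}(X\mid Y)\le1/L$.

2. **Recovery.** There is a random integer vector $x$, jointly distributed with the coins, such that $X\equiv x_{v^*}\pmod 2$. The vector $Ax$ equals a fixed function of $Y$ with probability at least $1-2^{-L}$. For all real numbers $a_v$,

$$\operatorname{Var}\Bigl(\sum_v a_vx_v\Bigr)\le L^{C_1}\sum_vK_va_v^2. \tag{1}$$

**Lemma 6.** Given an integer matrix $M$ in binary, one can construct in polynomial time a sparse matrix $A$, whose variables include those of $M$, with two properties. Every relation of $M$ extends to a relation of $A$. Every row of $M$ is an integer combination of rows of $A$.

**Construction of the schemas.** Choose $D$ with $2^{D-1}\le d<2^D$. Using $B^{-1}$, compute a positive integer $D'\le\mathrm{poly}(s)$ such that $\|Bu\|_2\le d$ implies $\|u\|_\infty<2^{D'}$. Introduce variables $u_{i,b}$ for $0\le b<D'$ and $w_{j,b}$ for $0\le b<D$, where $i,j\in[n]$. For an assignment $x$, put

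$$u(x)_i=\sum_b2^b x_{u_{i,b}},\qquad w(x)_j=\sum_b2^b x_{w_{j,b}}.$$

Let $M$ be the matrix of the map $x\mapsto Bu(x)-w(x)$, and obtain $A$ from Lemma 6. Let $W$ be the largest of $s$, the number of rows of $A$, and its number of variables. Set $L=\lceil\log W\rceil$, so that $\log s\le L=O(\log s)$. Define

$$K_{w_{j,b}}=\min(4^{D-b},W),\qquad K_v=W\ \text{ for all other variables}.$$

The $i$-th schema is the one given by Proposition 5 with $v^*=u_{i,0}$.

**A short vector hides a query (proof of $(*)$).** Let $w=Bu$ be a shortest nonzero lattice vector, with $\|w\|_2\le d$. Some $u_i$ is odd, since otherwise $w/2$ would be a lattice vector.

Write each coordinate of $u$ and $w$ in binary, giving all its digits the sign of that coordinate. These digits form a relation of $M$. Extend it to a relation $z$ of $A$. Then $z_{u_{i,0}}\ne0$, and

$$\sum_{v:z_v\ne0}\frac1{K_v}\le1+\sum_j\ \sum_{b:\,z_{w_{j,b}}\neq0}4^{b-D}\le1+4^{-D}\|w\|_2^2\le2.$$

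By the hiding property, the $i$-th schema has advantage at most $1/L$.

**Without short vectors the query is recoverable (proof of $(**)$).** Fix $i$, and let $x$ be as in the recovery property. By (1),

$$\operatorname{Var}w(x)_j\le L^{C_1}4^D\sum_{a\ge1}\min(1,W4^{-a})\le L^{C_1}\cdot4d^2(L+1)\le 8d^2L^{C_1+1}.$$

Write $\bar w=\mathbb E\,w(x)$. For a large enough absolute constant $C$ and all large $s$, Markov's inequality gives

$$\Pr\bigl[\|w(x)-\bar w\|_2\ge\gamma d/2\bigr]\le\frac{32nL^{C_1+1}}{\gamma^2}\le\frac1{4L}.$$

Consider the following predictor, which need not be efficient. It obtains $Ax$ from $Y$, and hence $Bu(x)-w(x)$ by Lemma 6. It adds $\bar w$ and finds the nearest lattice point. Since $\lambda_1>\gamma d$, that point is $Bu(x)$, except with probability at most $2^{-L}+1/(4L)\le1/(2L)$. Finally, $X\equiv x_{u_{i,0}}\equiv u(x)_i\pmod2$. The advantage is therefore at least $1-1/L$. □

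## 4 Simulating integer measurements by parities

The starting point is that parities can count. Throw some tokens into many cells at random, and observe the parity of each cell. If no tokens collide, the number of odd cells is the number of tokens. The observation does not reveal where the tokens came from.

At constant bias this device has two defects. Collisions corrupt a constant fraction of the counts. The counts also have bounded mean, so they hide their summands only imperfectly. I remove both defects by alternating two transformations, *splitting* and *repetition*, for $O(\log L)$ rounds.

Several ingredients have precedents. Hiding summands among anonymous shares goes back to Ishai, Kushilevitz, Ostrovsky and Sahai [13]. Second-moment bounds through overlaps of random paths appear in [14, 15]. The round-by-round treatment of faults follows threshold proofs for fault-tolerant computation [16].

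### 4.1 Mixers

A *term* is a variable with a sign. Given terms $t_1,\dots,t_\tau$ on distinct variables, put $h=\lceil\log\tau\rceil$ and build a graph as follows. Each term has its own complete binary tree of depth $h$. For each pair $a<b$, an edge joins leaf $b$ of tree $a$ to leaf $a$ of tree $b$.

Orient the edges arbitrarily, and introduce a variable for each edge. For each vertex, introduce the row "inflow minus outflow", adding $t_a$ at the root of tree $a$. These rows form the **mixer** of the terms. Three properties follow from the construction.

* **(M1)** There are at most $4\tau^2$ rows, each with between one and three entries. Each term occurs in one row and each edge variable in two.
* **(M2)** The rows sum to $t_1+\dots+t_\tau$.
* **(M3)** If $t_a=1$, $t_b=-1$ and all other terms vanish, a unit flow along the path through trees $a$ and $b$ makes every row vanish. The paths for $\{a,b\}$ and $\{a',b'\}$ share at most $(h+1)\,|\{a,b\}\cap\{a',b'\}|$ edges.

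*Proof.* (Lemma 6.) Let $M$ have $k$ variables. Write a row of $M$ as $\sum_{0\le b<\ell}2^bg_b$, where each form $g_b$ has coefficients in $\{0,\pm1\}$. For $0<b<\ell$, let the carry $c_b$ be a sum of $k$ new variables, and put $c_0=c_\ell=0$. Define

$$f_b=g_b+c_b-c_{b+1}-c_{b+1}.$$

Then $\sum_b2^bf_b$ is the original row. Given a relation $z$ of $M$, all the $f_b$ vanish if

$$c_b=2^{-b}\sum_{a<b}2^ag_a(z)=-\sum_{a\ge b}2^{a-b}g_a(z).$$

The second expression shows that this is an integer, and the first that its absolute value is at most $k$. It is therefore a sum of $k$ values in $\{0,\pm1\}$.

Do this for every row. Each $f_b$ is now a list of terms. Give every occurrence of a variable $v$ its own copy $v^{(1)},v^{(2)},\dots$, and add the rows $v^{(i)}-v^{(i-1)}$, where $v^{(0)}=v$. Replace each nonempty list by its mixer.

The resulting matrix $A$ is sparse by (M1). By (M2) and the copy rows, each $f_b$ is an integer combination of rows of $A$, and hence so is each row of $M$. To extend $z$, give each copy the value of its original. In each mixer, pair the terms equal to $1$ with those equal to $-1$, and send a unit flow for each pair. The paths are edge-disjoint by (M3), so all values lie in $\{0,\pm1\}$. □

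### 4.2 Construction of the schema

The rest of this section proves Proposition 5. Each sparse matrix below carries a set $Q$ of *marked* variables, initially $\{v^*\}$. The following three operations preserve sparsity.

**Splitting.** Given integers $K_v$, replace each variable $v$ by *shares* $(v,1),\dots,(v,K_v)$. Replace each row $r$ by the mixer of all terms $A_{rv}\cdot(v,k)$ with $A_{rv}\ne0$. Mark every share of a marked variable.

**Repetition.** Replace each variable $v$ by a grid of copies $(v,j,k)$, with $j,k\in[37]$. For each of the $2664$ edges of this grid, add a *grid row*, the difference of the edge's endpoints. Let $k(r,v)\in[5]$ be the position of $r$ among the rows containing $v$. Replace each row $r$ by the $37$ rows

$$(r,j)=\sum_vA_{rv}\cdot(v,j,k(r,v)),\qquad j\in[37].$$

Each copy lies in at most four grid rows and at most one other row. Mark $(v,1,1)$ when $v$ is marked.

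**Sign removal.** For each entry $A_{rv}=-1$, introduce a variable $c_{rv}$. Replace the term $-v$ in row $r$ by $c_{rv}$, and add the row $v+c_{rv}$. The marks are unchanged.

Let $A_0$ be the splitting of $A$ with the given numbers $K_v$. Put

$$K_*=2^{20},\qquad m=\lceil4\log L\rceil.$$

Obtain $A_{i+1}$ from $A_i$ by splitting every variable into $K_*$ shares and then applying repetition. Let $G$ be the result of removing signs from $A_m$. Each round multiplies the size by at most an absolute constant, so $G$ is a sparse $0/1$ matrix of size $2^{O(L)}$.

**The coins and observations.** Put $\nu=-\frac12\ln(1-2p)$, so that a Poisson($\nu$) variable is odd with probability exactly $p$. Let $T$ be the least positive integer with

$$\mu:=T^5\nu\ge2^{21}.$$

For small $p$ we have $\mu\le2^{26}$, and $T\to\infty$ as $p\to0$.

For each variable $v$ of $G$ and each $t\in[T]^5$, introduce a coin $\xi_{v,t}$. For each row $r$ of $G$ and each *cell* $a\in[T]$, observe

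$$Y_{r,a}=\bigoplus_{v:\,G_{rv}=1}\ \ \bigoplus_{t:\,t_{k(r,v)}=a}\xi_{v,t},$$

where $k(r,v)$ now refers to $G$. Let $X$ be the XOR of all coins of marked variables. Each coin enters at most five observations, and each observation involves at most $3T^4$ coins. The schema is therefore low-density.

For the analysis, realize $\xi_{v,t}$ as $J_{v,t}\bmod2$, where the $J_{v,t}$ are independent Poisson($\nu$) variables. The totals $\tilde x_v=\sum_tJ_{v,t}$ are independent Poisson($\mu$) variables, and $X\equiv\sum_{v\in Q}\tilde x_v\pmod 2$.

Given $\tilde x$, variable $v$ owns $\tilde x_v$ independent uniform labels in $[T]^5$. Different rows containing $v$ read different coordinates of these labels. This gives the following description of $Y$.

> **(T)** Given $\tilde x$, row $r$ receives $(G\tilde x)_r$ tokens. All tokens, in all rows, choose cells independently and uniformly. The observation is the parity of the number of tokens in each cell.

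### 4.3 Proof of the hiding property

Call a relation *odd* if the sum of its marked entries is odd. Let $\omega(z,z')$ be the number of variables at which both $z$ and $z'$ are nonzero. Define

$$\Gamma(A;\eta)=\min\ \mathbb E\,(1+\eta)^{\omega(z,z')},$$

where the minimum is over distributions on the odd relations of $A$, and $z,z'$ are independent samples. This quantity is nondecreasing in $\eta\ge 0$. Under the hypothesis of the hiding property, the lifts below show that all our matrices have odd relations.

**Small overlaps imply small advantage.** I claim that

$$\operatorname{adv}(X\mid Y)\le\sqrt{\Gamma(G;1/\mu)-1}. \tag{2}$$

Fix a predictor $g$. By (T), $\mathbb E[(-1)^{g(Y)}\mid\tilde x]=\phi(G\tilde x)$ for some function with $|\phi|\le1$. We must bound $\mathbb Ef(\tilde x)$, where

$$f(x)=(-1)^{\sum_{v\in Q}x_v}\phi(Gx).$$

Write an odd relation as $z=1_{S_+}-1_{S_-}$, with $S_+$ and $S_-$ disjoint. Then $f(x+1_{S_+})=-f(x+1_{S_-})$ for every $x$. For any set $S$, the Poisson mass function gives

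$$\mathbb Ef(\tilde x+1_S)=\mathbb E\Bigl[f(\tilde x)\prod_{v\in S}\frac{\tilde x_v}\mu\Bigr].$$

Average over a distribution of $z$ attaining $\Gamma(G;1/\mu)$, and put $Z_\pm=\mathbb E_z\prod_{v\in S_\pm}(\tilde x_v/\mu)$. We obtain $\mathbb E[f(\tilde x)(Z_++Z_-)]=0$, and so

$$2\,|\mathbb Ef(\tilde x)|\le\mathbb E|Z_+-1|+\mathbb E|Z_--1|.$$

Now $\mathbb EZ_\pm=1$. Since $\mathbb E\tilde x_v^2/\mu^2=1+1/\mu$, we also have

$$\mathbb EZ_\pm^2=\mathbb E_{z,z'}(1+1/\mu)^{|S_\pm\cap S'_\pm|}\le\Gamma(G;1/\mu).$$

The Cauchy–Schwarz inequality gives (2).

**Lifting relations.** Under sign removal, extend a relation by $z_{c_{rv}}=-z_v$. This multiplies overlaps by at most $6$. Under repetition, give every copy of $v$ the value $z_v$. This multiplies overlaps by $37^2=1369$.

Under splitting, choose one share of each $v$ uniformly and independently. Give it the value $z_v$, and set the other shares to zero. An old row has at most three terms, with values in $\{0,\pm1\}$ summing to zero. Either they all vanish, or exactly one is $1$ and one is $-1$. In the latter case, use the flow in (M3). All three lifts preserve oddness.

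Consider independent lifts $\hat z,\hat z'$ of two relations $z,z'$ under splitting, where all $K_v\le K$. Call $v$ a *hit* if $z_vz'_v\ne0$ and both lifts chose the same share of $v$. Each hit accounts for one common share and for one common path endpoint in each of at most five mixers. By (M3), the overlap is at most

$$\beta(K):=5\lceil\log3K\rceil+6$$

times the number of hits. Hits are independent, so

$$\mathbb E(1+\eta)^{\omega(\hat z,\hat z')}\le\prod_{v:\,z_vz'_v\ne0}\Bigl(1+\frac{(1+\eta)^{\beta(K)}-1}{K_v}\Bigr). \tag{3}$$

**Each round halves $\eta$.** Put $\alpha=1369\,\beta(K_*)=158804$, and note that $4\alpha\le K_*$. I use the inequality $(1+\eta)^a-1\le2a\eta$, valid when $a\eta\le1$. For $\eta\le1/\alpha$, the repetition lift and (3) give

$$\Gamma(A_{i+1};\eta)\le\Gamma\Bigl(A_i;\frac{(1+\eta)^\alpha-1}{K_*}\Bigr)\le\Gamma(A_i;\eta/2).$$

For sign removal, $(1+1/\mu)^6-1\le12/\mu\le1/\alpha$. Therefore

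$$\Gamma(G;1/\mu)\le\Gamma(A_m;1/\alpha)\le\Gamma(A_0;2^{-m}/\alpha)\le\Gamma(A_0;L^{-4}).$$

Finally, apply (3) to the initial splitting, with $z=z'$ equal to the relation in the hypothesis. Since $\beta(2^L)=5L+16$ and $\sum_{z_v\ne0}1/K_v\le2$,

$$\Gamma(A_0;L^{-4})\le\exp\bigl(4(5L+16)L^{-4}\bigr)\le1+L^{-2}$$

for large $L$. By (2), the advantage is at most $1/L$.

### 4.4 Proof of the recovery property

A **transcript** of a sparse matrix $A$ is a pair of integer vectors $(x,y)$ with $y\equiv Ax\pmod2$. Row $r$ is **faulty** if $y_r\ne(Ax)_r$. A random transcript is **$\delta$-faulty** if, for every set $S$ of rows, the probability that all rows in $S$ are faulty is at most $\delta^{|S|}$.

For each of the three operations I give a *decoder*. It maps a transcript $(x',y')$ of the new matrix to a transcript $(x,y)$ of the old one. In every case $y$ is a function of $y'$ alone, and the sum of the marked entries keeps its parity.

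To control variances, call a map **$c$-local** if:

* each output coordinate reads a fixed set of at most $c$ input coordinates;
* each input coordinate is read by at most $c$ outputs;
* each output is at most $c$ times the largest input it reads, in absolute value.

The composition of a $c$-local map and a $c'$-local map is $cc'$-local.

**The initial transcript.** Let $\tilde y_r$ be the number of odd cells in row $r$. This is a function of $Y$, and $(\tilde x,\tilde y)$ is a transcript of $G$.

Put $n_r=(G\tilde x)_r$. Row $r$ can be faulty only if two of its tokens collide. Given $\tilde x$, these collision events are independent by (T), and have probabilities at most

$$\frac{n_r^2}{2T}\le\frac{\mu^2}Te^{n_r/\mu}.$$

A set $S$ of rows involves at most $3|S|$ variables, each at most five times. Also $\mathbb Ee^{5\tilde x_v/\mu}=\exp(\mu(e^{5/\mu}-1))\le e^{10}$. The initial transcript is therefore $\delta_0$-faulty, where

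$$\delta_0=e^{30}\mu^2/T\le e^{30}2^{52}/T. \tag{4}$$

**Decoding sign removal.** Keep the old entries of $x'$. Obtain $y_r$ from $y'_r$ by subtracting the entries of $y'$ at the rows $v+c_{rv}$ added for $r$. A faulty old row requires a fault among at most four new rows, and these groups are disjoint. By a union bound, a $\delta$-faulty transcript becomes $4\delta$-faulty. This decoder is $O(1)$-local.

**Decoding splitting.** Let $x_v$ be the sum of $x'$ over the shares of $v$. Let $y_r$ be the sum of $y'$ over the mixer of $r$. By (M2), this is a transcript, and $r$ is faulty only if its mixer contains a faulty row. If all $K_v\le K$, each mixer has at most $36K^2$ rows. Mixers have disjoint sets of rows, so $\delta$ becomes $36K^2\delta$. For $K=K_*$ this decoder is $O(1)$-local.

**Decoding repetition.** Fix an old variable $v$. Call $o\in\mathbb Z^{[37]^2}$ *admissible* if $o_{1,1}=0$ and every grid row of $v$, evaluated at $o$, agrees modulo $2$ with the corresponding entry of $y'$. The true offsets $x'_{v,j,k}-x'_{v,1,1}$ are admissible. Let $o^v$ be an admissible vector that agrees with $y'$ exactly on as many grid rows as possible.

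The edges of exact agreement connect the whole grid. Otherwise, take a component not containing $(1,1)$. Adding a suitable even number on that component would gain an agreement and lose none. Hence $\|o^v\|_\infty$ is at most $1368$ times the largest absolute entry of $y'$ on this grid. In particular there are finitely many maximizers, and we take the lexicographically first.

Put $\theta^v_{j,k}=x'_{v,j,k}-o^v_{j,k}$, and define

$$x_v=\operatorname*{median}_{j,k}\ \theta^v_{j,k},\qquad y_r=\operatorname*{median}_j\Bigl(y'_{r,j}-\sum_vA_{rv}\,o^v_{j,k(r,v)}\Bigr). \tag{5}$$

Both lists have odd length. By admissibility, every $\theta^v_{j,k}$ has the parity of $x'_{v,1,1}$. Thus $x_v\equiv x'_{v,1,1}$ and $y\equiv Ax\pmod2$. The bound on $o^v$ shows that this decoder is $O(1)$-local.

Let $\mathcal N(r)$ consist of the $37$ rows $(r,j)$ and the grid rows of the variables in $r$. Then $|\mathcal N(r)|\le37+3\cdot2664=8029$. I claim that *$r$ is not faulty if $\mathcal N(r)$ contains at most nine faults.*

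If the grid of $v$ contains $f_v$ faults, the true offsets disagree with $y'$ on $f_v$ edges. So $o^v$ disagrees with $y'$ on at most $f_v$ edges, and $\theta^v$ changes across at most $2f_v$ edges.

Call $j$ *good* if $(r,j)$ is not faulty and $\theta^v_{j,\cdot}$ is constant for every $v$ in $r$. At most $18$ indices fail to be good, so at least $19$ of the $37$ are good. For each $v$ in $r$ there is also a $k$ with $\theta^v_{\cdot,k}$ constant, since $2f_v<37$. Consequently $\theta^v$ takes a single value on all the good lines, and that value is its median $x_v$. For every good $j$, the $j$-th number in the second median of (5) equals $(Ax)_r$. This proves the claim.

Each new row belongs to at most five sets $\mathcal N(r)$. If all old rows in $S$ are faulty, then $\bigcup_{r\in S}\mathcal N(r)$ contains at least $10|S|/5=2|S|$ faults. For a $\delta$-faulty input, this has probability at most

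$$\binom{8029|S|}{2|S|}\delta^{2|S|}\le(11000\,\delta)^{2|S|}.$$

The output is therefore $(11000\,\delta)^2$-faulty.

**The faults disappear.** Decoding one round takes $\delta$ to $c_0\delta^2$, where $c_0=36K_*^2\cdot11000^2$. By (4), we can choose the absolute constant $p_0$ so that $4c_0\delta_0\le1/2$ for every $p\le p_0$.

Decode sign removal and then all $m$ rounds. The quantity $c_0\delta$ is squared in each round, so we reach a transcript $(x^0,y^0)$ of $A_0$ that is $2^{-2^m}$-faulty. Since $A_0$ has at most $36\cdot8^L$ rows and $2^m\ge L^4$, the probability of any fault is at most $2^{-L}$ for large $L$.

Decode the initial splitting to obtain a transcript $(x,y)$ of $A$. Then $y$ is a function of $Y$, and $y=Ax$ with probability at least $1-2^{-L}$. The marked parity was preserved throughout, so $X\equiv x_{v^*}\pmod2$ always.

**The variance stays small.** The map $(\tilde x,\tilde y)\mapsto(x^0,y^0)$ is $\Lambda$-local, with $\Lambda=2^{O(m)}=L^{O(1)}$ and absolute implied constants.

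The blocks $(J_{v,t})_t$, one for each variable of $G$, are independent. Each coordinate of $(\tilde x,\tilde y)$ depends on at most three blocks and has second moment at most $12\mu^2$. Each block affects at most six of these coordinates.

It follows that each coordinate of $x^0$ has second moment at most $12\mu^2\Lambda^3$, and is independent of all but at most $18\Lambda^2$ coordinates of $x^0$. Bounding the covariance matrix by its absolute row sums gives

$$\operatorname{Var}(a\cdot x^0)\le216\,\mu^2\Lambda^5\,\|a\|_2^2$$

for every real vector $a$. Since $x_v$ is the sum of its $K_v$ shares in $x^0$, and $\mu\le2^{26}$, this proves (1) with an absolute constant $C_1$. Proposition 5 follows. □

## 5 Consequences and limits

*Proof.* (Corollary 3.) Take a schema $(H,q)$ from Theorem 2. Introduce fair roots $\sigma_0$ and $\sigma=(\sigma_1,\dots,\sigma_N)$, and let $\sigma_0$ be the query. Observe $\sigma+\xi$, that is, one noisy copy of each of $\sigma_1,\dots,\sigma_N$. All sums here are over $\mathbb F_2$.

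Consider the linear forms $H\sigma$ and $\sigma_0+q\cdot\sigma$. For each such form $\sigma_{i_1}+\dots+\sigma_{i_k}$, add fresh fair roots $\zeta_1,\dots,\zeta_{k-1}$, and put $\zeta_0=\zeta_k=0$. The $k$ bits $\zeta_{a-1}+\sigma_{i_a}+\zeta_a$ are uniform subject to their sum being the value of the form.

If all these bits were observed exactly, the evidence would be equivalent to

$$(\sigma+\xi,\ H\xi,\ \sigma_0+X).$$

The first and last components are jointly uniform and independent of $\xi$. The advantage for $\sigma_0$ would therefore equal $\operatorname{adv}(X\mid Y)$.

Instead, observe polynomially many independent noisy copies of each bit. This cannot increase the advantage. It decreases it by only $o(1)$, since majority votes recover all the bits with probability $1-o(1)$. The proof of Theorem 1 now applies. □

*Proof.* (Corollary 4.) I use the decoder to estimate the conditional entropy $h=\operatorname{Ent}(\xi\mid H\xi)$ for an arbitrary $H$, by the random binning argument of Slepian and Wolf [17].

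The quantity $-\log P(\xi\mid H\xi)$ has mean $h$ and lies in $[0,N\log(1/p)]$. Take $t\ge1000$ independent copies of $\xi$. By Hoeffding's inequality, $t=\mathrm{poly}(N)$ suffices for the sum of these quantities to be within $t/50$ of $th$, except with probability $10^{-6}$. Let $H_k$ be the block-diagonal matrix with $t$ copies of $H$, followed by $k$ uniformly random rows.

Suppose $k\ge th+t/25$. Given the $t$ block syndromes, at most $2^{th+t/50}$ vectors have conditional probability at least $2^{-th-t/50}$. Each incorrect one passes the extra checks with probability $2^{-k}$. The optimal decoding error, averaged over $H_k$, is thus at most $10^{-6}+2^{-t/50}\le2\cdot10^{-6}$. So $H_k$ is decodable with probability at least $0.999$, and the assumed algorithm succeeds with probability at least $0.66$.

Suppose $k\le th-t/25$. Once the matrix, the block syndromes and its own randomness are fixed, a decoder has at most $2^k$ possible outputs. Its success probability is at most $10^{-6}+2^{k-th+t/50}\le2\cdot10^{-6}$.

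Estimate the success probability by sampling, for each $0\le k\le2tN$. With high probability, the least $k$ whose estimate exceeds $1/3$ satisfies $|k/t-h|\le0.05$. Doing this for $H$, and for $H$ with the row $q$ appended, estimates

$$\operatorname{Ent}(X\mid Y)=\operatorname{Ent}(\xi\mid Y)-\operatorname{Ent}(\xi\mid X,Y)$$

within $0.1$. This entropy is $1-o(1)$ for some schema in case $(*)$, and $o(1)$ for every schema in case $(**)$. □

**The approximation factor.** Distinguishing $(*)$ from $(**)$ is a disjunction of entropy comparisons between samplable distributions, so it has a statistical zero-knowledge proof [18]. The smallest factor at which I know such a proof for GapSVP is of order $\sqrt{n/\log n}$ [3]. Improving $\gamma$ in Theorem 2 by more than polylogarithmic factors would improve that bound as well.

**Mutual information.** The schemas here have a one-bit query, so $I(X;Y)\le1$. Theorem 4 of [1], as stated, would make them tractable, and it would do the same for the hard networks in Theorem 2 of [1]. Its likelihood-weighting argument needs to evaluate the weights $P(y\mid x)$. These need not be efficiently computable when there are hidden variables outside the query, so that argument does not apply here.

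**The bias.** The proof needs $p$ to be small only to keep collisions rare, in (4). I have not optimized $p_0$. The proof does not settle whether Theorem 2 holds for every constant $p<1/2$.
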